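\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}

\title{A Note on the Minimum Enclosing Simplex\\ with Positive Dilation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A largest simplex inside a convex body in $\R^d$ approximates the body with positive dilation factor $d+2$. We show that no linear bound holds for a smallest simplex containing the body. Its worst-case positive dilation factor is $d^{(7-\sqrt5)/4}=d^{1.1909\ldots}$, up to powers of $\ln d$. The upper bound holds for every convex body and improves the elementary bound $d^2$. The lower bound holds, for all large $d$, for a polytope with at most $2d+2$ facets whose smallest enclosing simplex is unique.
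\end{abstract}

\section{Introduction}
To reconstruct a linear function on a compact set $X\subset\R^d$ from costly queries, \cite{leme} approximate $X$ by a maximum volume simplex $T$ with vertices in $X$. A translate of $-dT$ covers $X$, and hence so does a translate of $d^2T$. \cite{lu} reduced the positive factor to $d+2$, a bound which \cite{lassak} had obtained for convex bodies. Thus the sign of the dilation hardly matters for this simplex.

The model for these results is the theorem of \cite{john}, which gives the factor $d$ both for the largest inscribed ellipsoid and for the smallest enclosing one. Lu states John's theorem for the enclosing ellipsoid, but proves its analogue for the inscribed simplex. For the smallest enclosing simplex, a theorem of \cite{klee} again gives $d$ for negative dilation and $d^2$ for positive dilation. We know of no better upper bound, and of no lower bound of larger order than $d$. It is natural to expect that Lu's improvement extends to this simplex.

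We construct an example showing that it does not, and we find the correct exponent. With
\[
\gamma=\frac{7-\sqrt5}{4}=1.1909\ldots,
\]
the worst-case positive dilation factor of a smallest enclosing simplex lies between $cd^\gamma/\ln^4d$ and $Cd^\gamma\ln^5d$.

The example also limits the general form of John's theorem. If a convex body $K$ has maximal volume among its affine images inside a convex body $L$, then a translate of $-dK$ covers $L$ \citep{gpt,glmp}. Our lower bound shows that $-d$ cannot be replaced by a positive factor $O(d)$, even when $L$ is a simplex. For the volume of the smallest enclosing simplex see \cite{gmp}, and for a survey of approximation by homothetic pairs see \cite{survey}.

\section{Background}
Throughout, $d\ge2$ and $X\subset\R^d$ is a compact set not contained in a hyperplane. Our starting point is the following result of \cite{lassak} and \cite{lu}.

\begin{thm}\label{inner}
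If $T$ has maximum volume among the simplices with vertices in $X$, then some translate of $(d+2)T$ contains $X$.
\end{thm}

We consider the same sandwich, with the shape chosen from the outside.

\begin{defn}
A minimum enclosing simplex (MES) of $X$ is a simplex of least volume containing $X$. For a simplex $S\supset X$, the positive dilation factor $\lambda(X,S)$ is the least $\lambda\ge1$ such that $S$ is a translate of $\lambda T$ for some simplex $T\subset\conv X$.
\end{defn}

A MES exists by compactness, since simplices of bounded volume containing a fixed ball have bounded diameter.

Put $n=d+1$ and use barycentric coordinates, so that $S=\{x\in\R^n:x\ge0,\ \one^\top x=1\}$. Affine functions are then row vectors. Let $F$ be the cone of those which are nonnegative on $X$. It contains every $e_j^\top$. An $n\times n$ matrix $H$ is \emph{admissible} if its rows lie in $F$ and sum to $\one^\top$. Equivalently, $HX\subset S$.

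\begin{prop}\label{dictionary}
$S$ is a MES of $X$ if and only if $|\det H|\le1$ for all admissible $H$. For any $S\supset X$,
\[
\lambda(X,S)=\max\{1-\tr H: H\text{ admissible}\}.
\]
\end{prop}

\begin{proof}
The simplices containing $X$ are the sets $H^{-1}S$ with $H$ admissible and invertible, and the volume of $H^{-1}S$ is that of $S$ divided by $|\det H|$.

A translate of $S/\lambda$ has vertices $(z+e_j)/\lambda$, where $\one^\top z=\lambda-1$. Hence $\lambda(X,S)-1$ is the minimum of $\one^\top z$ subject to every $z+e_j$ lying in the convex cone generated by $X$. This conic program is strictly feasible and the dual cone is $F$. By conic duality its value is the maximum of $-\sum_jh_je_j$ over $h_j\in F$ with $\sum_jh_j=\one^\top$.
\end{proof}

Part (b) of the next lemma is Klee's theorem.

\begin{lem}\label{basic}
Let $S$ be a MES of $X$.

(a) If $h_1,\dots,h_n\in F$ and $h_0=\one^\top-\sum_{i\ge1}h_i\in F$, then $|\det(h_1,\dots,h_n)|\le1$.

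(b) The facet centroids $(\one-e_j)/d$ lie in $\conv X$.
\end{lem}

\begin{proof}
(a) If the determinant is nonzero, write $h_0=\sum c_ih_i$. Evaluating at an interior point of $\conv X$ shows that some $c_i\ge0$. Adding $h_0$ to this row gives an admissible matrix and multiplies the determinant by $1+c_i\ge1$.

(b) Let $f\in F$ and let $\epsilon>0$ be small. Adding $\epsilon f$ to row $j$ of $\diag(1-\epsilon f_i)$ gives an admissible matrix with determinant $\prod_{i\ne j}(1-\epsilon f_i)$. Therefore $\sum_{i\ne j}f_i\ge0$ for every $f\in F$, and the claim follows by separation.
\end{proof}

By (b), $\conv X$ contains a translate of $-S/d$, which in turn contains a translate of $S/d^2$. So $\lambda(X,S)\le d^2$ for a MES, while the ball has $\lambda(X,S)=d$. This leaves two questions.

\medskip
\textbf{Question 1:} Does every MES have positive dilation factor $O(d)$, as in Theorem \ref{inner}?

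\textbf{Question 2:} If not, which power of $d$ is needed?
\medskip

We answer both. The exponent will come from the constants
\[
\beta=\frac{\sqrt5-1}{4},\qquad p=1+\beta,\qquad \gamma=\frac32-\beta,\qquad k_0=\lceil n^{1-2\beta}\rceil .
\]
Since $2\beta^2+\beta=1/2$, we have
\begin{equation}\label{golden}
(1-2\beta)(\beta+\tfrac12)=\beta,\qquad (n/k_0)^\beta\le\sqrt{k_0},\qquad n(n/k_0)^\beta\asymp n\sqrt{k_0}\asymp d^\gamma .
\end{equation}
We write $\ell=\ln n$, and $c,C$ denote positive absolute constants which may change from line to line. $D_w$ is the diagonal matrix with diagonal $w$, and $|x|$ is the Euclidean norm. Singular values are $\sigma_1\ge\sigma_2\ge\cdots$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

\section{$d^\gamma\ln^5d$ upper bound}
By Proposition \ref{dictionary} we must bound the trace of an admissible matrix, knowing that all admissible determinants are at most $1$. We build two families of competitors. The first replaces some facets of $S$ by random combinations of the rows of the matrix, and shows that its spectrum decays like $(n/j)^p$. The second essentially squares the matrix, and controls the top of the spectrum.

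\begin{thm}\label{upper}
For every compact $X\subset\R^d$ not contained in a hyperplane, $d\ge2$, and every MES $S$ of $X$,
\[
\lambda(X,S)\le Cd^\gamma\ln^5d .
\]
\end{thm}

In view of the bound $d^2$, we may assume that $n$ is large. Fix an admissible $H$ with $\lambda(X,S)=1-\tr H$, and put
\[
b=H\one/n,\qquad A=H-b\one^\top=H(I-\one\one^\top/n).
\]
Lemma \ref{basic}(b) gives $\one/n\in\conv X$, so $b\in S$. Consequently $A\one=0$, $\one^\top A=0$ and $\lambda(X,S)=-\tr A$. In particular $A\neq0$.

\begin{lem}\label{minors}
Let $1\le k\le n$, and let $w\ge0$ satisfy $nb^\top w\le k/4$ and $\|A^\top w\|_\infty\le\frac14\sqrt{k/n}$. Then for every positive vector $t$ with sum $N$,
\[
\sigma_k(D_wAD_t^{1/2})\le C\sqrt{N/k}.
\]
\end{lem}

\begin{proof}
The vector $g=H^\top w=A^\top w+(b^\top w)\one$ has $|g_j|\le\frac12\sqrt{k/n}$ and $\sum g_j\le k/4$. Using $\ln(1-g_j)\ge-g_j-g_j^2$, for any set $J$ of $k$ indices we get
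\[
\prod_{j\notin J}(1-g_j)\ge e^{-k/2}(2/3)^k\ge e^{-k}.
\]
Let a subscript $J$ denote restriction to the columns in $J$. Suppose $P\ge0$ is a $k\times n$ matrix with $\one^\top P\le w^\top$. Apply Lemma \ref{basic}(a) to the rows of $PH$ and the rows $(1-g_j)e_j^\top$, $j\notin J$. This is allowed because the remainder is
\[
(w^\top-\one^\top P)H+\sum_{j\in J}(1-g_j)e_j^\top\in F.
\]
We obtain $|\det PH_J|\le e^k$ for all $J$.

Now let $P$ have arbitrary signs, with $\sum_a|P_{ai}|\le w_i$. Expanding its rows into positive and negative parts costs a factor $2^k$. Passing from $H$ to $A$ costs another $2^k$, since the columns of $I-\one\one^\top/n$ have $1$-norm at most $2$. Thus $|\det PA_J|\le(4e)^k$.

Choose $P$ at random by placing $\pm w_i$ in one position of column $i$, with all signs and positions independent and uniform. In the square of the Cauchy--Binet expansion the cross terms have mean zero, so
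\[
\E(\det PA_J)^2=\frac{k!}{k^k}\det(A_J^\top D_w^2A_J).
\]
Hence the last determinant is at most $C^k$. The sum of the principal $k\times k$ minors of a Gram matrix is the $k$th elementary symmetric function of its eigenvalues, and therefore
\[
\sigma_k(D_wAD_t^{1/2})^{2k}\le\sum_{|J|=k}\det(A_J^\top D_w^2A_J)\prod_{j\in J}t_j\le\frac{C^kN^k}{k!}.\qedhere
\]
\end{proof}

To use the lemma we need weights $w$ for which the rows of $A$ nearly cancel. We sample rows at random and then correct the sample in the leading singular directions. The preliminary rescaling below is a variant of the Lewis weights used in row sampling \citep{cohen}.

\begin{lem}\label{decay}
$A$ is similar to a matrix $B$ with $\sigma_j(B)\le C\ell^4(n/j)^p$ for all $j$.
\end{lem}

\begin{proof}
\textbf{Step 1: rescaling.} For a positive vector $t$, put $B=D_t^{-1/2}AD_t^{1/2}$ and take a singular value decomposition $B=\sum_j\sigma_j\phi_j\psi_j^\top$. Let $\Gamma=\max_j\sigma_j(j/n)^p>0$. For each power of two $m\in[1,n^2]$ define
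\[
\theta_m=\Gamma(n/m)^p,\quad R_m=\sum_j\frac{\sigma_j}{\sigma_j+\theta_m}\phi_j\phi_j^\top,\quad R'_m=\sum_j\frac{\sigma_j}{\sigma_j+\theta_m}\psi_j\psi_j^\top .
\]
Both matrices depend continuously on $t$, and their traces are at most $\sum_j\min(1,(m/j)^p)\le5m$. Hence
\[
t_i\longmapsto1+nb_i+\sum_m\frac nm(R_m+R'_m)_{ii}
\]
maps $\{t\ge\one:\sum t_i\le50n\ell\}$ continuously into itself. Choose a fixed point $t$ by Brouwer's theorem, and put $N=\sum t_i$. We will show that $\Gamma\le C\ell^4$ for this $t$.

Pick $k$ with $\sigma_k=\Gamma(n/k)^p$, and let $m$ be the least power of two with
\begin{equation}\label{choice}
m\ge\ell^4k(n/k)^{2\beta}.
\end{equation}
Then $k\le m\le n^2$. Drop the subscript $m$, and put
\[
Z=\theta^{-1}B^\top(I-R)=\sum_j\frac{\sigma_j}{\sigma_j+\theta}\psi_j\phi_j^\top .
\]
The fixed point equation gives $t_i\ge nb_i$ and $R_{ii},R'_{ii}\le t_im/n$. By Cauchy--Schwarz and the inequalities $R^2\preceq R$ and $ZZ^\top\preceq R'$, both $Y=R$ and $Y=Z$ satisfy
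\begin{equation}\label{entries}
|Y_{ij}|\le\frac mn\sqrt{t_it_j},\qquad\sum_jY_{ij}^2\le\frac mnt_i .
\end{equation}

\textbf{Step 2: sampling.} Let $M=\lceil40\ell Nm/n\rceil\le C\ell^2m$. Take independent vectors $x_1,\dots,x_M$, each equal to $e_i/\sqrt{t_i}$ with probability $t_i/N$, and let $x=\sum_a x_a$. We have $\E x_ax_a^\top=I/N$. The mean $\bar x=\E x_a=(\sqrt{t_i}/N)_i$ satisfies $B^\top\bar x=0$, so $R\bar x=Z\bar x=0$.

By \eqref{entries}, the centered variables $(Yx_a)_i/\sqrt{t_i}$ are bounded by $m/n$ and have variance at most $m/(nN)$. By Bernstein's inequality, their sum over $a$ exceeds $M/N$ in absolute value with probability at most $2e^{-3Mn/(8Nm)}\le2n^{-15}$. Thus with probability $1-o(1)$,
\begin{equation}\label{balance}
|(Rx)_i|\le M\bar x_i\quad\text{and}\quad|(Zx)_i|\le M\bar x_i\quad\text{for all }i.
\end{equation}

We also use the matrix Chernoff inequality \citep{tropp}: if a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $\rho$, has mean $\mu I$, then the sum is $\succeq\mu I/2$ except with probability $ke^{-\mu/(8\rho)}$. Let $\Phi=(\phi_1,\dots,\phi_k)$. Since $\sigma_k\ge\theta$, we have $\Phi\Phi^\top\preceq2R$, and so $|\Phi^\top x_a|^2\le2m/n$. Thus with probability $1-o(1)$,
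\begin{equation}\label{chernoff}
\sum_a\Phi^\top x_ax_a^\top\Phi\succeq\frac M{2N}I .
\end{equation}
Fix a sample satisfying \eqref{balance} and \eqref{chernoff}.

\textbf{Step 3: correcting the sample.} Put
\[
y=x-Rx+M\bar x,\qquad w=\epsilon D_t^{-1/2}y,\qquad\frac1\epsilon=\max\Big(\frac{8M}k,\ \frac{4\theta M}N\sqrt{\frac nk}\Big).
\]
By \eqref{balance}, $y\ge x\ge0$. Moreover
\[
nb^\top w\le t^\top w=\epsilon N\bar x^\top y=2\epsilon M,\qquad
\|A^\top w\|_\infty=\epsilon\theta\|D_t^{-1/2}Zx\|_\infty\le\frac{\epsilon\theta M}N .
\]
So Lemma \ref{minors} applies and gives $\epsilon\sigma_k(D_yB)\le C\sqrt{N/k}$. On the other hand $D_y^2\succeq\sum_ax_ax_a^\top$, so \eqref{chernoff} gives $\sigma_k(D_yB)\ge\sigma_k\sqrt{M/(2N)}$. It follows that $\sigma_k\le CN/(\epsilon\sqrt{kM})$. Substituting and dividing by $n/k$, we find
\[
\Gamma(n/k)^\beta\le C\ell^2\max\Big(\sqrt{m/k},\ \Gamma(n/m)^{\beta+1/2}\Big).
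\]
By \eqref{choice} and \eqref{golden}, the powers of $n/k$ cancel and leave $\Gamma\le C\max(\ell^4,\Gamma\ell^{-4\beta})$. For large $n$ this forces $\Gamma\le C\ell^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemma \ref{basic}(b), the columns of
\[
G=H(\one\one^\top-I)/d=b\one^\top-A/d
\]
lie in $S$. So $G$ is column stochastic and $GH$ is admissible. The range of $A$ lies in $\one^\perp$, and on this subspace $G=-A/d$ and $GH=-A^2/d$. Let $\zeta_1,\dots,\zeta_d$ be the eigenvalues of $A$ on $\one^\perp$, and put $\mu_j=|\zeta_j|/d$. Then $\mu_j\le1$ and $\lambda(X,S)\le d\sum\mu_j$.

For $s\ge0$ the matrix $(dI+sGH)/(d+s)$ is admissible. Its determinant has modulus at most $1$, so
\[
f(s):=\sum_j\ln|1-s\mu_j^2|\le\sum_j\ln|1-s\zeta_j^2/d^2|\le d\ln(1+s/d)\le s .
\]
Lemma \ref{decay} and \eqref{golden} give $\sigma_j(B)/d\le C\ell^4k_0^{-1/2}(k_0/j)^p$. By Weyl's majorization of eigenvalues by singular values, and comparison with an integral, we also have
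\[
f(s)\le\sum_j\ln\big(1+s\sigma_j(B)^2/d^2\big)\le C\ell^4k_0(s/k_0)^{1/(2p)} .
\]
We combine these bounds as in the classical $\cos\pi\rho$ theorem for entire functions \citep{boas}, using
\[
\int_0^\infty\ln|1-s|\,s^{-1-a}\,ds=\frac\pi a\cot\pi a\qquad(0<a<1).
\]
Take $a=1/2-1/\ell$, and note that $1/(2p)<0.39$. Applying the first bound for $s\le k_0$ and the second for $s>k_0$ gives
\[
\frac\pi a\cot(\pi a)\sum_j\mu_j^{2a}=\int_0^\infty f(s)s^{-1-a}\,ds\le C\ell^4k_0^{1-a}\le C\ell^4\sqrt{k_0}.
\]
Since $\cot\pi a\ge\pi/\ell$ and $\mu_j\le\mu_j^{2a}$, we conclude that $\lambda(X,S)\le C\ell^5d\sqrt{k_0}$.
\end{proof}

\section{Lower Bound $d^\gamma/\ln^4d$}
We now give the counter-example to Question 1. We cut $S$ by $n$ random half-spaces whose matrix has the spectrum suggested by the last section. Its trace makes the dilation factor large, and the work is to show that $S$ is still the MES. A competitor which puts its weight on a few of the new half-spaces loses volume, because their normals do not cancel. A competitor which spreads its weight has nearly the determinant of a diagonal matrix, which we can estimate directly.

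\begin{thm}\label{lower}
For every sufficiently large $d$ there is a $d$-dimensional polytope $X\subset\R^d$ with at most $2d+2$ facets which has a unique MES $S$, and
\[
\lambda(X,S)\ge cd^\gamma/\ln^4d .
\]
\end{thm}

Put $r=\lfloor n/\ell\rfloor$, $\delta=\ell^{-4}$ and
\[
\Sigma=\diag(\alpha_1,\dots,\alpha_r),\qquad\alpha_j=\delta\Big(\frac n{\max(j,k_0)}\Big)^p .
\]
Then $\alpha_r\to0$, and $\tr\Sigma\asymp\delta d^\gamma$ by \eqref{golden}. Let $u_1,\dots,u_n$ be independent standard Gaussian vectors in $\R^r$ with average $\bar u$. Let $U$ and $V$ be the $n\times r$ matrices with rows $u_i^\top$ and $(u_i-\bar u)^\top$. Our example is
\begin{equation}\label{example}
H_0=\frac1n\big(\one\one^\top-V\Sigma V^\top\big),\qquad X=\{x\in S:H_0x\ge0\}.
\end{equation}
The matrix $H_0$ is symmetric and $H_0\one=\one$. So it is admissible, and the centroid of $S$ is an interior point of $X$.

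\begin{lem}\label{gauss}
With probability $1-o(1)$ the following hold.

(a) Each $u\in\{u_1,\dots,u_n,\sqrt n\,\bar u\}$ has $|u|\le2\sqrt r$ and $\frac12\tr\Sigma\le|\Sigma^{1/2}u|^2\le2\tr\Sigma$.

(b) $\big|\sum_{j\le m}(u_{ij}u_{i'j}-1_{i=i'})\big|\le C\ell\sqrt m$ for all $i,i'\le n$ and $m\le r$.

(c) $\|V\xi\|_1\ge n|\xi|/2$ for all $\xi\in\R^r$.

(d) For $k_0\le m\le r$, the matrix $V_m$ of the first $m$ columns of $V$ satisfies $\sqrt m\,|w|\le C(|V_m^\top w|+\sqrt\ell\,\|w\|_1)$ for all $w\in\R^n$.
\end{lem}

\begin{proof}
Parts (a) and (b) follow from Bernstein's inequality for subexponential variables and a union bound, since $\tr\Sigma\ge k_0\|\Sigma\|$. In particular $|\bar u|=o(1)$.

For (c), symmetrization and the contraction principle give
\[
\E\sup_{|\xi|=1}\Big|\|U\xi\|_1-n\sqrt{2/\pi}\Big|\le4\sqrt{nr}=o(n).
\]
Apply Markov's inequality, and note that $\|(U-V)\xi\|_1\le n|\bar u||\xi|$.

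For (d) we use Theorem 1 of \cite{rwy}: with probability at least $1-Ce^{-cm}$, an $m\times n$ standard Gaussian matrix $G$ satisfies $|Gw|\ge\frac14\sqrt m\,|w|-9\sqrt{\ln n}\,\|w\|_1$ for all $w$. Take a union bound over $m$. Centering changes $|Gw|$ by at most $|\bar u|\|w\|_1$.
\end{proof}

For a map $\pi:\{1,\dots,n\}\to\{1,\dots,n\}$, a vector $w\ge0$ and an integer $k$, define the $r\times r$ matrices
\[
\Xi(\pi,w)=\sum_iw_i\big(u_{\pi(i)}u_i^\top-1_{\pi(i)=i}\,I\big),\qquad\Omega_k=\diag\big(\min(1,(k/j)^p)\big)_{j\le r}.
\]
The next lemma bounds $\Xi$ for all maps at once. The case of the identity map is close to the restricted isometry estimate of \cite{fengler}.

\begin{lem}\label{split}
With probability $1-o(1)$, for all integers $k_0\le k\le5n$, all $\pi$ and all $w\ge0$, we can write $\Omega_k^{1/2}\Xi(\pi,w)\Omega_k^{1/2}=\Xi_1+\Xi_2$ with
\[
\|\Xi_1\|_*\le C\ell\sqrt k\,\|w\|_1,\qquad\|\Xi_2\|_F\le C\ell\,(k|w|+\|w\|_1).
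\]
\end{lem}

\begin{proof}
Put $z_i=\Omega_k^{1/2}u_i$, and let $Z_J$ have columns $z_i$, $i\in J$. We have $\|\Omega_k\|\le1$, $\tr\Omega_k\le5k$, and the standard estimate $\E\|Z_J\|\le\sqrt{\tr\Omega_k}+\sqrt{|J|}$. Gaussian concentration and a union bound show that, with probability $1-o(1)$,
\begin{equation}\label{opnorm}
\|Z_J\|\le C\big(\sqrt k+\sqrt{|J|\ell}\big)\quad\text{and}\quad|z_i|\le C\sqrt k\qquad\text{for all }k,J,i .
\end{equation}
First let $w$ be the indicator of a set $J$ of size $s\ge1$, and call the matrix to be decomposed $Y$. We treat two special cases.

\textbf{Case 1: $\pi$ is the identity on $J$.} Let $z_i'$ be independent copies of $z_i$. Then $Y$ is the conditional mean of $\sum_{i\in J}(z_iz_i^\top-z_i'z_i'^\top)$. Passing to the variables $(z_i\pm z_i')/\sqrt2$, this sum becomes $ZZ'^\top+Z'Z^\top$, where $Z,Z'$ are independent copies of $Z_J$. Put $\rho=5s\ell$. By Jensen's inequality and Gaussian concentration, first in $Z'$ and then in $Z$,
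\begin{align*}
(\E\|Y\|_F^\rho)^{1/\rho}&\le C\sqrt k\,(\E\|Z\|_F^\rho)^{1/\rho}+C\sqrt\rho\,(\E\|Z\|^\rho)^{1/\rho}\\
&\le C\sqrt k(\sqrt{sk}+\sqrt\rho)+C\sqrt\rho(\sqrt k+\sqrt\rho)\le C(k\sqrt s+s\ell).
\end{align*}
By Markov's inequality, $\|Y\|_F\le C(k\sqrt s+s\ell)$ except with probability $n^{-5s}$.

\textbf{Case 2: $\pi(J)\cap J=\emptyset$, and the nonempty fibers of $\pi|_J$ have sizes within a factor $2$.} Let $\nu=|\pi(J)|$, so each fiber has size at most $2s/\nu$. Condition on the vectors indexed by $\pi(J)$, and assume that they satisfy the bounds in \eqref{opnorm}. Now $Y$ is a linear function of the Gaussian vectors $(u_i)_{i\in J}$, with $\E\|Y\|_F^2\le Csk^2$. Its Lipschitz constant is at most
\[
\sqrt{2s/\nu}\,\|Z_{\pi(J)}\|\le C\big(\sqrt{sk/\nu}+\sqrt{s\ell}\big).
\]
Hence, except with probability $n^{-5s}$,
\[
\|Y\|_F\le Cs\sqrt{k\ell/\nu}+C(k\sqrt s+s\ell).
\]
Split $Y$ into two multiples of itself according to these two terms. Since $Y$ has rank at most $\nu$, the first has nuclear norm at most $Cs\sqrt{k\ell}$.

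There are at most $n^{2s}$ pairs $(J,\pi|_J)$ with $|J|=s$, and at most $5n$ values of $k$. So with probability $1-o(1)$ all these bounds hold together.

For a general $J$, first remove the fixed points of $\pi$. The graph with edges $\{i,\pi(i)\}$, $i\ne\pi(i)$, is $3$-colorable, since no subgraph has more edges than vertices. Split the rest of $J$ by color, and then split each color class dyadically by fiber size. This partitions $J$ into $O(\ell)$ sets covered by the two cases. Adding up, we get a decomposition with
\[
\|\Xi_1\|_*\le Cs\sqrt{k\ell},\qquad\|\Xi_2\|_F\le C(k\sqrt{s\ell}+s\ell).
\]
Finally, any $w\ge0$ is the integral over $t>0$ of the indicators of $J_t=\{i:w_i>t\}$. We have $\int|J_t|\,dt=\|w\|_1$. If $w^*$ is the decreasing rearrangement of $w$, then $\int\sqrt{|J_t|}\,dt\le\sum_jw_j^*/\sqrt j\le\sqrt{1+\ell}\,|w|$. Integrating the decompositions proves the lemma.
\end{proof}

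From now on fix $u_1,\dots,u_n$ satisfying Lemmas \ref{gauss} and \ref{split}, and put $\eta=1/100$.

\begin{lem}\label{main}
The following holds for all large $n$. Let $0<\kappa\le5n$, and let $w\ge0$ satisfy $\|w\|_1\le\kappa$ and $|\Sigma V^\top w|\le4\sqrt{n\kappa}$. If $P=\sum_iw_i'e_{\pi(i)}e_i^\top$, where $\pi$ is any map and $0\le w'\le16w$, then
\[
|\det(I+PH_0)|\le e^{3\eta\kappa}.
\]
\end{lem}

\begin{proof}
All $o(\cdot)$ terms below are uniform in $\kappa,w,P$. Put $k=\max(k_0,\lceil\kappa\rceil)$ and $L=\delta(n/k)^\beta$. By \eqref{golden}, $L\le\delta\sqrt k$.

\textbf{Step 1: the weights are spread out.} The integer $m=\lceil\delta k(n/k)^{2\beta}\rceil$ lies between $k_0$ and $r$, and $|V_m^\top w|\le4\sqrt{n\kappa}/\alpha_m$. Lemma \ref{gauss}(d) and \eqref{golden} give
\begin{equation}\label{spread}
\begin{aligned}
\frac{L|w|}{\sqrt\kappa}&\le C\Big(\frac nk\Big)^\beta\Big(\Big(\frac mn\Big)^{\beta+1/2}+\delta\sqrt{\frac{k\ell}m}\Big)\\
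&\le C\big(\delta^{\beta+1/2}+\sqrt{\delta\ell}\big)\le C\ell^{-3/2}.
\end{aligned}
\end{equation}

\textbf{Step 2: reducing the dimension.} Let $\tau=\tr P/n\in[0,80]$ and $\Xi=\Xi(\pi,w')$. Factor $nH_0=(\one,V\Sigma^{1/2})(\one,-V\Sigma^{1/2})^\top$. Sylvester's determinant identity gives
\begin{equation}\label{sylvester}
\det(I+PH_0)=\det\left[\begin{pmatrix}1&0\\0&I-\tau\Sigma-\frac1n\Sigma^{1/2}\Xi\Sigma^{1/2}\end{pmatrix}+E\right].
\end{equation}
Here $E$ collects the remaining terms in the first row and column, and the terms containing $\bar u$. Each index $i$ contributes a bounded number of rank-one terms to $E$. By Lemma \ref{gauss}(a) and $\gamma<3/2$,
\[
\|E\|_*\le\frac{C\kappa}n\Big(1+\sqrt{\tr\Sigma}+\frac{\tr\Sigma}{\sqrt n}\Big)=o(\kappa).
\]

\textbf{Step 3: the diagonal part.} The matrix $I-\tau\Sigma$ may be singular, so we regularize it. Let $f(s)=n(\delta/s)^{1/p}$, and define $\theta_0$ by $f(1/(2\theta_0))=\eta\kappa$. Put
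\[
\theta=\max(\tau,\theta_0),\qquad s_1=\frac1{\tau+\theta},\qquad W=\diag\big(\max(1-\tau\alpha_j,\theta\alpha_j)\big).
\]
Then $W_{jj}\ge1/2$. The diagonal matrix $D=W^{-1}(I-\tau\Sigma)$ has entries in $[-1,1]$, and $D_{jj}=1$ except at the $n_1$ indices with $\alpha_j>s_1$. We claim that
\begin{equation}\label{diagonal}
\ln\det W+n_1/2\le2\eta\kappa .
\end{equation}
The counting function $N(s)=\#\{j:\alpha_j\ge s\}$ is at most $f(s)$. On $[\alpha_r,\alpha_1]$ it equals $\lfloor f(s)\rfloor\ge k_0$. The function $\ln\max(1-\tau s,\theta s)$ vanishes at $0$, and its derivative is at most $-\tau$ for $s<s_1$ and equals $1/s$ for $s>s_1$. Integrating this derivative against $N$ gives
\[
\ln\det W+n_1/2\le(p+\tfrac12)f(s_1)-\tau\int_0^{s_1}N(s)\,ds .
\]
Note that $p+\frac12<2$. If $\theta=\theta_0$, then $f(s_1)\le\eta\kappa$ and \eqref{diagonal} follows. If $s_1\ge\alpha_1$, then $n_1=0$ and $\det W\le1$. In the remaining case $1/160\le s_1=1/(2\tau)<\alpha_1$. Since $\alpha_r\to0$,
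\[
\tau\int_0^{s_1}N(s)\,ds\ge(1-o(1))\,\tau\int_0^{s_1}f(s)\,ds=(1-o(1))\frac p{2\beta}f(s_1).
\]
As $p/(2\beta)>2$, this proves \eqref{diagonal} in the last case too.

\textbf{Step 4: the random part.} Put $\omega_j=\alpha_j/(nW_{jj})$ and $Y=D_\omega^{1/2}\Xi D_\omega^{1/2}$. The sequence $\omega_j$ is nonincreasing. Since $1/\theta_0=2\delta(n/(\eta\kappa))^p$,
\[
\omega_j\le\frac1n\min(2\alpha_j,1/\theta_0)\le\frac{CL}k(\Omega_k)_{jj}.
\]
Lemma \ref{split} and \eqref{spread} therefore give $Y=Y_1+Y_2$ with
\[
\|Y_1\|_*\le\frac{C\ell L\kappa}{\sqrt k}=o(\kappa),\qquad\|Y_2\|_F\le C\ell\Big(L|w|+\frac{L\kappa}k\Big)=o(\sqrt\kappa).
\]
Summation by parts and Lemma \ref{gauss}(b) give
\[
|\tr Y|\le C\ell\kappa\sum_j\frac{\omega_j}{\sqrt j}\le\frac{C\ell L\kappa}{\sqrt k}=o(\kappa),
\]
and hence $|\tr Y_2|=o(\kappa)$.

Multiply the matrix in \eqref{sylvester} on both sides by $\diag(1,W^{-1/2})$. Using $\ln\sigma\le\sigma-1$ and then $\sigma-1\le(\sigma^2-1)/2$ for singular values, we obtain
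\begin{align*}
\ln|\det(I+PH_0)|-\ln\det W&\le\|D-Y_2\|_*-r+\|Y_1\|_*+2\|E\|_*\\
&\le-\tr(DY_2)+\tfrac12\|Y_2\|_F^2+o(\kappa)\\
&\le|\tr Y_2|+2\sqrt{n_1}\,\|Y_2\|_F+o(\kappa)\\
&\le n_1/2+o(\kappa).
\end{align*}
Together with \eqref{diagonal}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $X$ be the polytope \eqref{example}. Proposition \ref{dictionary} and Lemma \ref{gauss}(a) give
\[
\lambda(X,S)\ge1-\tr H_0=\frac1n\sum_i|\Sigma^{1/2}u_i|^2-|\Sigma^{1/2}\bar u|^2\ge\frac{\tr\Sigma}4\ge\frac{cd^\gamma}{\ln^4d}.
\]
It remains to show that $S$ is the unique MES. By Farkas' lemma, every admissible matrix has the form $H=Q+PH_0$ with $P,Q\ge0$. Let $w$ and $q$ be the vectors of column sums of $P$ and $Q$. If $w=0$ then $HS\subset S$, so $|\det H|\le1$, with equality only if $HS=S$. We assume $w\ne0$ and prove that $|\det H|<1$.

Admissibility says that
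\[
q-\one=\frac1nV\Sigma V^\top w-\frac{\|w\|_1}n\one .
\]
In particular $\sum q_j=n-\|w\|_1$. Put $\kappa=\|w\|_1+\|q-\one\|_1^2/n$, so $0<\kappa\le5n$. Since $\|w\|_1\le\|q-\one\|_1$, Lemma \ref{gauss}(c) gives
\[
|\Sigma V^\top w|\le\frac2n\|V\Sigma V^\top w\|_1\le4\|q-\one\|_1\le4\sqrt{n\kappa}.
\]
Thus $w$ and $\kappa$ satisfy the hypotheses of Lemma \ref{main}.

The determinant of $Q+PH_0$ is affine in each column of $P$ and of $Q$. Keeping $w$ and $q$ fixed, we may therefore move each column's mass to a single entry without decreasing $|\det H|$. Row $a$ of $H$ is then $\sum_{j\in J_a}q_je_j^\top+\varphi_a$, where $\varphi_a$ is row $a$ of $PH_0$ and the sets $J_1,\dots,J_n$ partition $\{1,\dots,n\}$. Let $s$ be the number of empty sets among them.

When $J_a\ne\emptyset$, write row $a$ as $\sum_{j\in J_a}(q_je_j^\top+\varphi_a/|J_a|)$. Expanding the determinant gives
\[
\prod_{J_a\ne\emptyset}|J_a|\le\prod_{J_a\ne\emptyset}2^{|J_a|-1}=2^s
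\]
terms. In each term exactly $s$ indices $j$ are unused, and we assign them to the $s$ rows with $J_a=\emptyset$. After reordering, row $j$ of the term has the form
\[
q_j'e_j^\top+\varphi_j'=\frac1{16}\big(e_j^\top+16\varphi_j'\big)+\Big(q_j'-\frac1{16}\Big)e_j^\top,
\]
where $q_j'=0$ for the unused indices and $q_j'=q_j$ otherwise. The absolute values of the two coefficients add up to $\max(q_j',1/8-q_j')$. This is at most $\max(q_j,1/4)$, and at most half as much for an unused index, which cancels the factor $2^s$. Expanding once more gives only determinants covered by Lemma \ref{main}. Hence
\[
|\det H|\le e^{3\eta\kappa}\prod_j\max(q_j,1/4).
\]
For every $x\ge0$ we have
\[
\ln\max(x,1/4)\le x-1-\frac{(\sqrt x-1)^2}4\le x-1-\frac{(x-1)^2}{8(x+1)}.
\]
Indeed, use $\ln x\le2(\sqrt x-1)$ for $x\ge1/4$, and $\ln(1/4)<-5/4$ otherwise. Since $\sum(q_j+1)\le2n$, Cauchy--Schwarz yields
\[
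\sum_j\ln\max(q_j,1/4)\le-\|w\|_1-\frac{\|q-\one\|_1^2}{16n}\le-\frac\kappa{16}.
\]
As $3\eta<1/16$, we conclude that $|\det H|<1$.
\end{proof}

\section{Conclusion}
The bound $d+2$ for a largest inscribed simplex has no linear counterpart for a smallest enclosing simplex, although both have negative dilation factor $d$. For the enclosing simplex the worst-case positive factor is $d^{(7-\sqrt5)/4+o(1)}$. Our two bounds differ by a factor of order $\ln^9d$, and we have not determined the correct logarithmic factor.

\end{document}
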